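\documentclass[11pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\y}{\mathbf{y}}

\begin{document}
\title{The drop-when-seen queue bound\\ by comparison with ARQ}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sundararajan, Shah and M\'edard proved that their drop-when-seen algorithm keeps the sender's queue within the sum of the receivers' backlogs, and hence that its mean is $O(1/(1-\rho))$ at load $\rho<1$. A shorter proof is given here, in the same model: an erasure broadcast channel with $n$ receivers, perfect immediate feedback, an initially empty queue and a field of size at least $n$. Each receiver is compared with uncoded Automatic Repeat reQuest (ARQ) on the same channel. Its rank never runs ahead of ARQ, and its initial run of seen packets never falls behind. Both parts of the theorem follow from this comparison, with no use of echelon forms, of the equality between rank and number of seen packets, or of stationary distributions. The argument bounds the queue by the largest backlog, for every arrival and erasure pattern. With Bernoulli arrivals and memoryless erasures, it gives a mean of at most $(1+\ln n)/(1-\rho)$ in every slot.
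\end{abstract}

\section{Introduction}
This paper concerns the storage needed by a sender that broadcasts a coded stream with feedback. Its aim is to derive the main theorem of \cite{SSM09} from as few facts as possible.

\subsection{Background}
Two ways of using acknowledgments are relevant.

{\bf 1. ARQ:} With one receiver, the sender repeats its oldest packet until that packet gets through. A counter of delivered packets describes the whole system, and the queue obeys Lindley's recursion \cite{lindley}. With several receivers, a repetition is wasted on those who already hold the packet.

{\bf 2. Drop when seen:} The scheme of \cite{SSM08,SSM09} transmits linear combinations. A receiver \emph{sees} a packet once it can express that packet in terms of later ones, and the sender discards whatever all receivers have seen. Theorem~6 of \cite{SSM09} states that the sender's queue is at most the sum of the receivers' backlogs in degrees of freedom, and that its steady state mean is therefore $O(1/(1-\rho))$.

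\subsection{Motivation}
The existing proof evaluates the number of packets seen by each receiver. It identifies seen packets with the pivots of a reduced echelon basis, deduces that their number is the rank, and applies a union bound to the unseen sets. The same basis supplies \emph{witnesses}, from which the code is built. The code is then shown to be innovative, which makes each backlog a birth--death chain, and the stationary law of that chain is quoted.

An upper bound on storage needs less. It is enough to know that the seen packets advance at least as fast as the rank. The ARQ counter lies between the two, and it is also the quantity whose mean is easy to bound.

\section{Our contribution}
We prove the theorem of \cite{SSM09} for the same algorithm, field size and traffic model, and with the same constant (Theorem~\ref{main}). The proof rests on the following comparison, valid for every receiver in every slot:
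\[
\text{rank}\ \le\ \text{ARQ counter}\ \le\ \text{length of the seen prefix}.
\]
The left inequality holds because one reception adds at most one dimension. The right one holds because the code makes a reception extend the seen prefix, unless that prefix already contains every packet. Apart from the left inequality, the only linear algebra used is the cancellation of entries from left to right.

{\bf Example:} Table~\ref{ex} shows a run over $\F_2$ in which packets arrive in slots 1, 2 and 3. Receiver 2 decodes nothing before slot 5. Nevertheless, the stored packets are always those that the slower of two separate ARQ links would hold.

\begin{table}[t]
\centering
\caption{A run with two receivers (values at the end of each slot)}\label{ex}
\begin{tabular}{|c|c|c|c|c|}
\hline
Slot & Sent & Reaches & ARQ counters & Stored\\
\hline
1 & $\p_1$ & 1 & $(1,0)$ & $\p_1$\\
2 & $\p_1+\p_2$ & 1 & $(2,0)$ & $\p_1,\p_2$\\
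3 & $\p_1+\p_3$ & 2 & $(2,1)$ & $\p_2,\p_3$\\
4 & $\p_2+\p_3$ & 1, 2 & $(3,2)$ & $\p_3$\\
5 & $\p_3$ & 2 & $(3,3)$ & none\\
\hline
\end{tabular}
\end{table}

\subsubsection*{Related earlier work}
The algorithm and the notion of seeing are due to Sundararajan, Shah and M\'edard. The shortest earlier proof known to us is their conference version \cite{SSM08}, which follows the route described above. (Our comparisons are with \cite{SSM08,SSM09}; we have not checked the text of the later journal version \cite{SSMS17}.) We retain one step of that proof, the choice of coefficients. Lemma~\ref{progress} below is Theorem~8 of \cite{SSM09}, proved by the same counting but without constructing witnesses. It is also observed in \cite{SSM09} that packets are seen in order. Together with the rank identity proved there, this implies that the queue equals the largest backlog, so we claim no new phenomenon in that formula. Our contribution is the proof by comparison, which does not pass through that identity.

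As described in \cite{SSM09}, Larsson \cite{larsson} independently proposed a closely related code, which selects packets by the receivers' ranks. Sequential choices of coefficients also appear in \cite{jaggi} and in the cofactor method of Kwan, Shum and Sung \cite{kwan}. Fu, Sadeghi and M\'edard \cite{fu} analyze the delivery delay of drop-when-seen through the birth--death chain, leaving buffer size aside.

The queuing tools are classical. Proving an exponential tail bound by induction follows Kingman \cite{kingman}, and the monotonicity argument for the steady state is that of Loynes \cite{loynes}. Logarithmic bounds on the largest of $n$ parallel queues are familiar from fork--join systems \cite{BMS}.

\subsubsection*{Implications of the proof}
\begin{itemize}
\item {\bf Queue size:} The largest backlog replaces the sum. For Bernoulli traffic, the factor $n$ in the mean can then be replaced by a logarithm (Corollary~\ref{logn}).
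\item {\bf Throughput:} The innovation guarantee becomes a consequence of the comparison instead of an input to it (Corollary~\ref{exact}).
\item {\bf Time:} The bounds hold in every slot, as well as in the limit.
\end{itemize}

\subsection*{Organization}
Section~\ref{setup} fixes the model, and Section~\ref{queue} contains the complete proof. Section~\ref{ext} draws consequences and treats other coding rules. Section~\ref{conc} concludes. The Appendix checks that the matrix pseudocode in \cite{SSM09} carries out the rule analyzed here. No result of the cited papers is assumed.

\section{The setup}\label{setup}
One sender serves receivers $j=1,\dots,n$ in slots $t=1,2,\dots$, starting from an empty system. The packets $\p_1,\p_2,\dots$ are vectors over $\F_q$, numbered in order of arrival.

\subsection*{The queuing model}
We identify a linear combination of packets with its coefficient vector, padded with zeros as new packets arrive. Thus $\p_k$ is the $k$th unit vector, and $\y[k]$ denotes the coefficient of $\p_k$ in $\y$. A nonzero vector \emph{starts at} $k$ if its first nonzero entry is in position $k$.

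Let $A(t)$ count the arrivals through slot $t$. Let $V_j(t)\subseteq\F_q^{A(t)}$ be the span of the combinations that $j$ has received through slot $t$. These are the vectors \emph{known} to $j$.

\begin{definition}[Physical and virtual queues]
The physical queue size $Q(t)$ is the number of packets stored at the end of slot $t$. The virtual queue size, or backlog, of $j$ is $Q_j(t)=A(t)-\dim V_j(t)$.
\end{definition}

\begin{definition}[Seen packets]
Receiver $j$ has \emph{seen} $\p_k$ if it knows a vector that starts at $k$. We write $f_j(t)$ for the largest $f\ge0$ such that $j$ has seen all of $\p_1,\dots,\p_f$ by the end of slot $t$.
\end{definition}

\subsection*{Arrivals and service}
Slot $t$ brings $a(t)$ new packets and allows one transmission. Put $s_j(t)=1$ if the channel to $j$ is on in that slot, and $s_j(t)=0$ if it erases. These sequences are arbitrary unless we specify the \emph{Bernoulli model}. In that model, the vectors $(a(t),s_1(t),\dots,s_n(t))$ are i.i.d.\ over $t$, and for each $j$ the variables $a(t)$ and $s_j(t)$ are independent Bernoulli variables with means $\lambda$ and $\mu$. We assume $0<\lambda<\mu\le1$ and put $\rho=\lambda/\mu$. Independence between receivers, which is assumed in \cite{SSM09}, is not needed.

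\subsection*{Feedback and timing}
Within a slot, arrivals come first, then the transmission, then error-free feedback from all receivers, and finally the dropping of packets. At transmission time in slot $t$, we say that $j$ is \emph{waiting} for packet number $f_j(t-1)+1$ if that packet has arrived.

\section{Queue size}\label{queue}
We begin with the uncoded baseline and then compare the coded system with it.

\subsection{One ARQ link per receiver (baseline)}
Imagine a private ARQ link to $j$, driven by the same arrivals and erasures. The number of packets it delivers satisfies $r_j(0)=0$ and
\begin{equation}\label{arq}
r_j(t)=\min\{A(t),\ r_j(t-1)+s_j(t)\}.
\end{equation}
Its queue $L_j(t)=A(t)-r_j(t)$ therefore satisfies
\begin{equation}\label{lind}
L_j(t)=\max\{0,\ L_j(t-1)+a(t)-s_j(t)\}.
\end{equation}

\begin{lemma}\label{tail}
In the Bernoulli model, let $\theta=\frac{\lambda(1-\mu)}{\mu(1-\lambda)}$. For all $t,k\ge0$,
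\[
\Prob[L_j(t)\ge k]\le\theta^k,\qquad
\E[L_j(t)]\le\frac{(1-\mu)\rho}{1-\rho}.
\]
\end{lemma}
\begin{IEEEproof}
The increment $a(t)-s_j(t)$ is independent of $L_j(t-1)$. It equals $1$ with probability $b=\lambda(1-\mu)$ and $-1$ with probability $c=\mu(1-\lambda)$, so $b=c\theta$. The tail bound is trivial if $t=0$ or $k=0$ (with $\theta^0=1$). Otherwise, (\ref{lind}) and induction on $t$ give
\[
\Prob[L_j(t)\ge k]\le b\theta^{k-1}+(1-b-c)\theta^k+c\theta^{k+1}=\theta^k .
\]
Summing over $k\ge1$ bounds the mean by $b/(c-b)=\lambda(1-\mu)/(\mu-\lambda)$.
\end{IEEEproof}

\subsection{Drop when seen}
\subsubsection{Description of the algorithm}
Algorithm 2(b) of \cite{SSM09} has two modules. The queuing module drops a packet at the end of the first slot by which every receiver has seen it. The coding module combines the packets for which receivers are waiting; these are still stored, since each is unseen by someone. We give the coding module in Section~\ref{module}, where we prove the only property of it that we need:
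\begin{quote}
{\bf (P)} A waiting receiver that gets the transmission sees the packet it was waiting for.
\end{quote}

\subsubsection{Connecting the physical and virtual queue sizes}
\begin{theorem}\label{main}
Run drop-when-seen over a field of size $q\ge n$.
\begin{enumerate}
\item[(a)] For every arrival and erasure pattern and every $t$,
\[
Q(t)\le\max_j Q_j(t)\le\sum_{j=1}^n Q_j(t).
\]
\item[(b)] In the Bernoulli model, for every $t$,
\[
\E[Q(t)]\le n\,\frac{(1-\mu)\rho}{1-\rho}.
\]
In particular, for fixed $n$, the steady state mean is $O\left(\frac1{1-\rho}\right)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
A reception adds at most one dimension, so
\[
\dim V_j(t)\le\min\{A(t),\ \dim V_j(t-1)+s_j(t)\}.
\]
A receiver that is not waiting has $f_j(t)=A(t)$, and one that is waiting advances by at least $s_j(t)$, by (P). So
\[
f_j(t)\ge\min\{A(t),\ f_j(t-1)+s_j(t)\}.
\]
Comparing both with (\ref{arq}), induction on $t$ gives
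\begin{equation}\label{sandwich}
\dim V_j(t)\le r_j(t)\le f_j(t).
\end{equation}
By the right inequality, the first $\min_j r_j(t)$ packets have been dropped. By the left one, $L_j(t)\le Q_j(t)$. Hence
\begin{equation}\label{key}
Q(t)\le\max_j L_j(t)\le\max_j Q_j(t).
\end{equation}
This proves (a). It also gives $Q(t)\le\sum_jL_j(t)$, and Lemma~\ref{tail} yields (b).
\end{IEEEproof}

The bound in (b) is uniform in $t$, so it passes to the steady state mean $\lim_{t\to\infty}\E[Q(t)]$. Corollary~\ref{logn} confirms that this limit exists.

\subsubsection{The coding module}\label{module}
Let $u_1<\dots<u_m$ be the indices for which some receiver is waiting. If there are none, nothing is sent. Otherwise, set $\g_0=\mathbf0$ and do the following for $i=1,\dots,m$.
\begin{enumerate}
\item For each $j$ waiting for $u_i$, take a vector $\y_j$ known to $j$ that agrees with $\g_{i-1}$ in all positions before $u_i$. For $i=1$, take $\y_j=\mathbf0$.
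\item Choose $\alpha_i\in\F_q$ different from $\y_j[u_i]$ for all these $j$, and put $\g_i=\g_{i-1}+\alpha_i\p_{u_i}$.
\end{enumerate}
The sender transmits $\g=\g_m$.

\begin{lemma}\label{progress}
If $q\ge n$, these choices can always be made. However they are made, (P) holds.
\end{lemma}
\begin{IEEEproof}
Let $j$ be waiting for $u_i$. For each $k<u_i$, it knows a vector starting at $k$. Subtracting multiples of these vectors from $\g_{i-1}$, in increasing order of $k$, clears all positions before $u_i$. The total subtracted serves as $\y_j$.

For $i=1$, step 2 excludes only the value $0$. For $i>1$, it excludes at most $n-1<q$ values, because some receiver is waiting for $u_1$. So $\alpha_i$ exists.

Later steps change only positions after $u_i$. Therefore $\g-\y_j$ vanishes before $u_i$ and has the nonzero entry $\alpha_i-\y_j[u_i]$ at $u_i$. If $j$ receives $\g$, it knows this vector and so sees $\p_{u_i}$.
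\end{IEEEproof}

This completes the proof of Theorem~\ref{main}.

\begin{remark}
The module in \cite{SSM09} takes $\y_j=\sum_{l<i}\alpha_l\mathbf W_j(\p_{u_l})$. Here the witness $\mathbf W_j(\p_k)$ is a vector known to $j$ that equals $\p_k$ plus a combination of packets unseen by $j$. All those unseen packets have index at least $u_i$, so this $\y_j$ qualifies in step 1. Theorem~\ref{main} thus covers every run of the original module. In fact, both descriptions permit the same coefficients: two candidates for $\y_j$ must agree at $u_i$, or their difference would show that $j$ has already seen $\p_{u_i}$.
\end{remark}

\section{Applications and further extensions}\label{ext}
Nothing in this section is needed for the bounds in Theorem~\ref{main}. We first show that the comparison is tight.

\begin{corollary}\label{exact}
Under drop-when-seen with $q\ge n$, for every pattern and every $t$, we have $Q_j(t)=L_j(t)$ for all $j$, and $Q(t)=\max_jL_j(t)$. Every reception raises the rank of the receiver, unless it already knows all packets that have arrived.
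\end{corollary}
\begin{IEEEproof}
Vectors that start at different positions are independent, so $j$ has seen at most $\dim V_j(t)$ packets. By (\ref{sandwich}), it follows that $\dim V_j(t)=r_j(t)$ and that the packets seen by $j$ are exactly the first $r_j(t)$. This gives both formulas, and (\ref{arq}) gives the last claim.
\end{IEEEproof}

The last claim is the innovation guarantee of \cite{SSM09}. In particular, $j$ decodes everything that has arrived whenever its ARQ queue empties, so the early dropping loses no data.

\begin{corollary}\label{logn}
Under drop-when-seen with $q\ge n$, in the Bernoulli model, $Q(t)$ converges in distribution and $\E[Q(t)]$ converges to the mean of the limit. For every $t$,
\[
\E[Q(t)]\le\frac{(1-\lambda)(1+\ln n)}{1-\rho}.
\]
\end{corollary}
\begin{IEEEproof}
By (\ref{key}) and Lemma~\ref{tail}, $\Prob[Q(t)\ge k]\le\min\{1,n\theta^k\}$. If $\theta=0$, then $Q(t)=0$ almost surely. Otherwise,
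\[
\E[Q(t)]\le\int_0^\infty\!\min\{1,n\theta^x\}\,dx=\frac{1+\ln n}{\ln(1/\theta)},
\]
and $\ln(1/\theta)\ge1-\theta=(1-\rho)/(1-\lambda)$.

Recursion (\ref{lind}) is monotone in its starting value. Resetting all $L_j$ to zero after slot 1 can therefore only lower $Q(t+1)=\max_jL_j(t+1)$, and the value after the reset is distributed as $Q(t)$. So $\Prob[Q(t)\ge k]$ is nondecreasing in $t$. These tails have a summable bound, which gives both limits.
\end{IEEEproof}

The argument in \cite{SSM09} for the sum bound also applies when the coding module is replaced, for instance by random coding. Property (P) may then fail, but the sum bound still has a direct proof. It applies to the present queue the codimension count that \cite[Lemma~6]{SSM09} uses for a different algorithm.

\begin{theorem}\label{any}
Over any finite field, let the sender transmit arbitrary linear combinations of its stored packets, and drop exactly the packets seen by all receivers. Then $Q(t)\le\sum_jQ_j(t)$ for every pattern and every $t$.
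\end{theorem}
\begin{IEEEproof}
Membership in $V_j(t)$ amounts to $Q_j(t)$ homogeneous linear equations. If $Q(t)>\sum_jQ_j(t)$, some nonzero combination of the stored packets satisfies all these equations, for all $j$. It starts at a stored packet that every receiver has seen, which is impossible at the end of a slot.
\end{IEEEproof}

If such a code also has the innovation guarantee, then $\dim V_j(t)$ obeys (\ref{arq}), and Lemma~\ref{tail} again gives the bound of Theorem~\ref{main}(b) in the Bernoulli model. The sum in Theorem~\ref{any} cannot be replaced by a maximum. If two packets have arrived, and two receivers have received only $\p_1$ and only $\p_2$ respectively, then $Q=2$ while $Q_1=Q_2=1$.

\section{Conclusions}\label{conc}
The queue bound for drop-when-seen follows from placing the ARQ counter between a receiver's rank and its seen prefix. The code enters only through property (P), and probability enters only through a one-dimensional recursion. The argument relies on immediate feedback. It does not address the conjectures on decoding delay in \cite{SSM09}.

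\appendices
\section{The matrix implementation}
The pseudocode in \cite{SSM09} detects seen packets with one reduced echelon matrix $B_j$ per receiver, whose columns correspond to the stored packets. An arrival appends a zero column. A reception appends a row and is followed by elimination. A column that is a pivot column of every $B_j$ is deleted, together with its pivot rows and its packet. Echelon forms appear here only because this pseudocode is written in terms of them. We check that it drops exactly the packets seen by all receivers.

Let $U$ be the span of the stored packets. We maintain two facts, both true initially: every dropped packet has been seen by all receivers, and the row space of $B_j$ is $V_j\cap U$. Arrivals preserve them. So does the reception of $\g\in U$, because $(V_j+\F_q\g)\cap U=(V_j\cap U)+\F_q\g$.

A nontrivial combination of the nonzero rows of $B_j$ starts at the pivot of the highest row used. The pivot columns are thus the starting positions of the nonzero vectors in $V_j\cap U$, and their packets have been seen by $j$. Conversely, suppose $j$ knows a vector starting at a stored position $k$. Since $j$ has seen every dropped packet, it can clear the dropped positions after $k$ from left to right. The result lies in $V_j\cap U$ and still starts at $k$, so $k$ is a pivot column. The pseudocode therefore drops the correct packets.

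Finally, a pivot column is zero outside its pivot row. A combination of rows therefore vanishes on the deleted columns exactly when it omits the deleted rows. The remaining rows span $V_j\cap U$ for the new $U$, and both facts persist.

\end{document}
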